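# THE SQUARE ROOT IN RANDOMIZED ROUNDING: ADDITIVE LOWER BOUNDS FOR UNDIRECTED ROUTING

Claude

*Autonomous unpublished manuscript*

In a graph with $m$ edges, randomized rounding turns a fractional routing of congestion $C\ge\log m$ into an integral routing of congestion $C+O(\sqrt{C\log m})$. We show that the exponent $1/2$ cannot be lowered for undirected multicommodity flow. For every fixed $\varepsilon>0$, the fractional and integral optima can differ by $C^{1/2-\varepsilon}$ in graphs of size polynomial in $C$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm always comes within $\mathrm{OPT}^{1/2-\varepsilon}$ of the integral optimum $\mathrm{OPT}$. For gate-arrays with large nets we obtain a gap of $\Omega(\sqrt W/\log^3W)$ at width $W$, even when every Steiner tree is allowed.

## 1. General Outline

A *net* in an undirected graph is a set of vertices, called its terminals. A *commodity* is a net with two terminals. Different nets may share terminals. An *integral routing* chooses a tree connecting each net, and a *fractional routing* chooses a probability distribution on such trees. The *load* of an edge is the (expected) number of trees containing it. The largest load is the *congestion*, or *width*.

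Raghavan and Thompson [16] rounded fractional routings with an additive error of $O(\sqrt{C\log m})$, for gate-arrays and for undirected multicommodity flow. They ended by raising the tightness of their bounds, and noted that the comparison is made with the fractional optimum only. This leaves two questions. (1) Can the two optima really be so far apart? (2) Can an efficient algorithm come much closer to the integral optimum?

In directed graphs, the orientation can confine a commodity to prescribed paths, and the approximation ratio of randomized rounding is optimal under a complexity assumption [9]. In undirected graphs an overloaded edge may be relieved by detours. An additive constant suffices for several planar families [3], [13], [15]. The strongest earlier lower bounds that we know for general undirected graphs are of order $\log\log m/\log\log\log m$, and concern congestion one [4], [5]. They cannot be amplified simply by repeating the commodities, because the repetitions may take different paths. They leave open the possibility of a polylogarithmic additive error at every congestion.

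We prove the following, for every fixed $0<\varepsilon<1/2$.

* For every large $C$ there is an undirected multicommodity instance of size polynomial in $C$, with fractional congestion at most $C$ and integral congestion greater than $C+C^{1/2-\varepsilon}$ (Theorem 4.4).
* On instances of this size it is NP-hard, under randomized reductions, to distinguish integral congestion at most $C$ from integral congestion greater than $C+C^{1/2-\varepsilon}$ (Theorem 5.1).
* In the $n\times n$ lattice, for every large $W\le n^2$, nets with $O(W)$ terminals can have fractional width at most $W$ and integral width $W+\Omega(\sqrt W/\log^3W)$ (Theorem 3.2).

The method has two phases.

(1) Construct nets whose intended routes remain shortest under a large family of perturbations of the edge lengths.

(2) Given an integral routing, find a perturbation in this family under which it is much longer than the fractional routing.

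Excess length is converted into congestion by the easy direction of linear programming duality. For a function $w$ on the edge set $E$, we write $w(Q)$ for its sum over $Q$. Call a nonzero length function $w\ge0$ *taut* if every edge is a shortest path between its ends. Given *nominal loads* $\lambda(e)\in[0,C]$, we *pad* an instance by adding $\lfloor C-\lambda(e)\rfloor$ commodities between the ends of each edge $e$. If $\lambda$ is the load of a fractional or integral routing, the padded instance has a routing of the same kind with congestion at most $C$.

**Lemma 1.1.** *Let $w$ be taut. Suppose that, in an integral routing of the padded instance, the trees of the original nets have total length at least $\sum_e\lambda(e)w(e)+\Delta$. Then the whole routing has length at least $(C-1)w(E)+\Delta$, and congestion at least*

$$C-1+\Delta/w(E).\tag{1.1}$$

**Proof.** The commodities added for $e$ have total length at least $(C-1-\lambda(e))w(e)$. The length of a routing is at most its congestion times $w(E)$. ∎

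Besides Hoeffding's inequality we need two results on matrices. Here $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For $D=1$ the first result is Chernoff's bound.

**Theorem 1.2.** (Tropp [18]). *Let $X_i$ be independent random positive semidefinite $D\times D$ matrices with $\|X_i\|\le R$ and $\|\sum_i\mathbf EX_i\|\le\mu$. For $t\ge\mu$,*

$$\Pr\Big[\big\|\textstyle\sum_iX_i\big\|\ge t\Big]\le D\,(e\mu/t)^{t/R}.\tag{1.2}$$

The second is an algorithmic form of the restricted invertibility theorem of Bourgain and Tzafriri.

**Theorem 1.3.** (Spielman and Srivastava [17]). *Given a nonzero matrix $B$ with $p$ columns, one can find in polynomial time a set $J$ of at least $\lfloor\|B\|_F^2/(4\|B\|^2)\rfloor$ columns such that every $z$ supported on $J$ satisfies*

$$\|Bz\|^2\ge\frac{\|B\|_F^2}{4p}\,\|z\|^2.\tag{1.3}$$

Section 2 proves the lemma that carries out phase (2). Section 3 applies it to gate-arrays, where phase (1) is simpler. Section 4 contains the main construction, for multicommodity flow. Section 5 derives the hardness of approximation, and section 6 discusses the limits of the results.

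## 2. Selecting Vectors That Do Not Cancel

In our applications a route is represented by a vector of norm $\sqrt T$. The permitted perturbations are those having bounded inner product with each member of a set $\mathcal U$ of unit vectors. We want many routes whose lengths can be moved up or down, in any prescribed pattern, by almost $\sqrt T$ each on average.

Let $\mathcal A$ be a finite list of integer vectors in $\mathbb R^D$, each of squared norm $T$. Let $k$ be a positive integer such that two independent uniform members $a,a'$ of $\mathcal A$ satisfy

$$\mathbf E\langle a,a'\rangle^2\le 2T/k.\tag{2.1}$$

Let $\mathcal U$ be a finite set of unit vectors, closed under negation and containing the coordinate vectors. Put $\ell=\ln|\mathcal U|$ and $p=\lfloor kT/2500\rfloor$, and assume $p\ge1$. Draw $a_1,\dots,a_p$ independently and uniformly from $\mathcal A$.

**Lemma 2.1.** *One can compute in polynomial time a set $J\subseteq\{1,\dots,p\}$ for which the following hold with probability at least $1-e^{-p/4050}-3/|\mathcal U|$.*

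(a) $|J|\ge\lfloor p/(80\ell)\rfloor$.

(b) *For every $z\in[-1,1]^J$ there is a $\delta\in\mathbb R^D$ with $|\langle\delta,u\rangle|\le1$ for all $u\in\mathcal U$ and*

$$\sum_{i\in J}z_i\langle a_i,\delta\rangle\ge\frac{\sqrt T}{300\,\ell}\,\|z\|^2.\tag{2.2}$$

**Proof.** We first damp the directions in which $\mathcal A$ is concentrated. The eigenvalues $\theta_j$ of $K=\mathbf E\,aa^{\mathsf T}$ satisfy $\sum\theta_j=T$, and $\sum\theta_j^2\le2T/k$ by (2.1). Put $P=(I+kK)^{-1}$ and $b_i=Pa_i$, and let $B$ have columns $b_1,\dots,b_p$. Since $\|P\|\le1$, we have $\|b_i\|^2\le T$.

The eigenvalues of $\mathbf E\,b_ib_i^{\mathsf T}$ are $\theta_j/(1+k\theta_j)^2\le1/(4k)$. This gives the first inequality below, and Jensen's inequality with weights $\theta_j/T$ gives the second:

$$\Big\|\sum_i\mathbf E\,b_ib_i^{\mathsf T}\Big\|\le\frac T{10^4},\qquad \mathbf E\|b_i\|^2\ge\frac{T}{(1+k\sum\theta_j^2/T)^2}\ge\frac T9.\tag{2.3}$$

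By Hoeffding's inequality and Theorem 1.2, except with probability $e^{-p/4050}+e^{-\ell}$,

$$\|B\|_F^2\ge pT/10,\qquad\|B\|^2\le2\ell T.\tag{2.4}$$

Call $v$ an *$r$-direction* if $v=Px/\|Px\|$, where $x\neq0$ is a sum of $r$ members of $\mathcal U$, with repetitions allowed. There are at most $e^{r\ell}$ such directions, and they do not depend on the sample. For each of them, (2.3) and Chernoff's bound give

$$\sum_{i=1}^p\min\Big\{\langle b_i,v\rangle^2,\ \frac T{2000\,r\ell}\Big\}\le\frac T{1000},\tag{2.5}$$

except with probability $(e/10)^{2r\ell}\le e^{-2r\ell}$. Thus (2.5) holds for all $r\ge1$ and all $r$-directions, except with probability $2e^{-\ell}$. Assume from now on that (2.4) and (2.5) hold.

Choose $J$ by Theorem 1.3. Then (a) holds. Let $z\ne0$ be as in (b), and put $s=\|z\|^2$ and $f=\sum z_ia_i$. By (1.3),

$$\|f\|\ge\|Pf\|=\|Bz\|\ge\sqrt{Ts/40}.\tag{2.6}$$

Let $\nu$ be the maximum of $\langle f,\delta\rangle$ over the vectors $\delta$ allowed in (b). By duality, $f/\nu$ lies in the convex hull of $\mathcal U$. In particular $\nu\ge\|f\|$, so $r=\lceil160\nu^2/(Ts)\rceil$ is at most $200\nu^2/(Ts)$.

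We now use Maurey's sampling argument [14]. Draw $r$ independent members of $\mathcal U$ from a distribution with mean $f/\nu$. Their average has expected squared distance at most $1/r$ from $f/\nu$. Hence some sum $x$ of $r$ members satisfies

$$\|Bz-(\nu/r)Px\|\le\nu/\sqrt r\le\|Bz\|/2.$$

The corresponding $r$-direction $v$ makes an angle of at most $30^\circ$ with $Bz$. By (2.6),

$$\sum_iz_i\langle b_i,v\rangle\ge0.136\sqrt{Ts}.$$

The terms that are not truncated in (2.5) contribute at most $\sqrt{Ts/1000}<0.032\sqrt{Ts}$, by the Cauchy–Schwarz inequality. There are at most $2r\ell$ other terms, and they contribute at most $\sqrt{2r\ell}\,\|B\|\le2\ell\sqrt{rT}$. Therefore $r\ge s/(400\ell^2)$. Together with $r\le200\nu^2/(Ts)$, this gives $\nu\ge s\sqrt T/(300\ell)$. ∎

## 3. Global Routing in Gate-Arrays

Here the graph is the $n\times n$ lattice $L_n$. In [16] each net comes with a list of candidate trees, and the linear program optimizes over these lists. If the integral solution must also come from the lists, a lower bound is a matter of encoding a discrepancy problem. We allow the integral solution to use arbitrary trees. As in the reduction of Garey and Johnson [11], a Steiner tree will encode a vertex cover.

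*The array.* Let $W\le n^2$ be a large integer. Let $g=2^\kappa$ be the largest power of two with $7g\le\sqrt W$, and put $T=g^2$. Place in $L_n$ a $g\times g$ array of blocks of $7\times7$ nodes. Divide the nodes into classes as follows.

* Wherever four blocks meet, their four corner nodes form a *centre*.
* For each two blocks sharing a side, choose one of them. Its third and fifth nodes along that side are *pins*, each a class by itself.
* The remaining nodes of a block form a *site*.
* The nodes outside the array, if any, form one more class.

Identifying each class to a vertex gives a simple graph $H$. Sites and centres are connected in $L_n$. Each centre is adjacent to the four surrounding sites, and each pin is adjacent to exactly the two sites beside it.

The sites form a $g\times g$ grid, whose edges we call *seams*. Colour the sites even and odd as on a chessboard. Denote the pins of a seam $f$ by $f^+$ and $f^-$. Assign to each site $v$ a distinct incident seam $f(v)$, by dividing the grid into $2\times2$ squares and going round each square.

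*The nets.* Let $\mathcal A$ be the rows of a Hadamard matrix of order $T$, with columns indexed by the sites. Then (2.1) holds with $k=1$. The net of a row $a$ consists of one node of each centre, the pin $f(v)^{a(v)}$ for each site $v$, and the pin $f^+$ of every other seam. Let $t$ be its number of terminals, and put $L=t+T/2-1$.

The even sites and the centres span a connected subgraph of $H$. Take a spanning tree of this subgraph and attach each pin of the net to its even site. This *even tree* has $L$ edges. The *odd tree* is defined likewise. Lift both to $L_n$, using a spanning tree inside each class involved. These are the two candidate trees of the net.

*The lengths.* Let $\mathcal U$ consist of the vectors $\pm(a\cdot\mathbf 1_Q)/s$, where $a\in\mathcal A$, the set $Q$ is a dyadic square of sites of side $s$, and the product is coordinatewise. Put $\eta=1/(144\kappa)$. Consider any $\xi\in\mathbb R^T$ with

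$$|\langle\xi,u\rangle|\le\eta\qquad(u\in\mathcal U).\tag{3.1}$$

In particular $|\xi_v|\le\eta$. Give the edge from $f(v)^\pm$ to its even site length $1\pm\xi_v$, and the edge to its odd site length $1\mp\xi_v$. All other edges of $H$ have length one.

A lattice edge has length zero if it lies inside a class, and otherwise has the length of its image in $H$. The nonzero lengths lie in $[2/3,4/3]$, so this function $w$ is taut. The two candidate trees have lengths $L\pm\langle a,\xi\rangle$.

**Lemma 3.1.** *For every tree connecting the net of $a$ there is a sign $y$ such that, for all $\xi$ satisfying* (3.1), *the tree has length at least $L+y\langle a,\xi\rangle$.*

**Proof.** Take a spanning tree $Z$ of its image in $H$, rooted at a centre. Let $X$ be the set of sites in $Z$. Every seam carries a terminal pin, so it has an end in $X$. Let $d$ be the number of seams with both ends in $X$.

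Each perfect matching of the grid contains exactly $|X|-T/2$ of these $d$ seams. Four perfect matchings cover all seams: match columns $1,2$, then $3,4$, and so on; or match columns $2,3$, then $4,5$, and so on, with the outer columns matched vertically; or transpose either choice. Hence $|X|-T/2\ge d/4$.

Put $\sigma(v)=1$ if $v$ is even and in $X$, or odd and not in $X$. Put $\sigma(v)=-1$ otherwise. The signs agree across any seam with just one end in $X$, so they disagree across at most $d$ seams.

Count the edges of $Z$ leading from the sites and the non-root terminals to their parents. There are $t-1+|X|\ge L+d/4$ of them. If $f(v)$ has just one end in $X$, its pins can only be leaves, and its terminal pin contributes the perturbation $\sigma(v)a(v)\xi_v$. Otherwise at most three counted edges meet its pins. The length of $Z$ is therefore at least

$$L+d/4-4\eta d+\sum_v\sigma(v)a(v)\xi_v.\tag{3.2}$$

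Let $\sigma_Q$ be the majority sign on a dyadic square $Q$, with ties broken arbitrarily. Let $y$ be this sign for the whole grid. Writing $Q'$ for the parent of a proper dyadic square $Q$, we have

$$\sigma-y=\sum_Q(\sigma_Q-\sigma_{Q'})\mathbf 1_Q.\tag{3.3}$$

Suppose that $Q$ has side $s$ and $\sigma_Q\ne\sigma_{Q'}$. Then $Q'$ has at least $s^2/2$ sites of each sign. It cannot have both an all-positive row and an all-negative column. So either every positive site lies in a nonconstant row, or every negative site lies in a nonconstant column. In both cases the signs disagree across at least $s/4$ seams of $Q'$.

Thus (3.3) has at most $16d/s$ nonzero terms of side $s$. By (3.1), each has inner product at most $2\eta s$ in absolute value with $a\cdot\xi$. There are $\kappa$ values of $s$, so the sum in (3.2) is at least $y\langle a,\xi\rangle-32\eta\kappa d$. Finally, $32\eta\kappa+4\eta\le1/4$. ∎

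**Theorem 3.2.** *There is a constant $c>0$ with the following property. For every sufficiently large integer $W$ and every $n\ge\sqrt W$, there is an instance on $L_n$ whose nets have $O(W)$ terminals and at most two candidate trees each. The candidates admit a fractional routing of width at most $W$. Every integral routing, by arbitrary Steiner trees, has width at least*

$$W+c\sqrt W/\log^3W.\tag{3.4}$$

**Proof.** Take a successful outcome of Lemma 2.1. Here $\ell=O(\log T)$ and $|J|=\Omega(T/\log T)$. Use the nets of the rows $a_i$, $i\in J$, and give each candidate tree weight $1/2$. The resulting loads $\lambda(e)$ are at most $T\le W$. Pad the instance to $W$, giving each added commodity its own edge as candidate. For every $\xi$ we have $\sum_e\lambda(e)w(e)=|J|L$.

An integral routing determines signs $y_i$ by Lemma 3.1. Apply (2.2) with $z=y$, and put $\xi=\eta\delta$. Then Lemma 1.1 applies with

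$$\Delta=\frac{\eta\,|J|\sqrt T}{300\ell}=\Omega\big(T^{3/2}/\log^3T\big).$$

Since $w(E)=O(T)$ and $T=\Theta(W)$, we obtain (3.4). ∎

When $W$ is a fixed power of $n$, as in the gate-arrays discussed in [16], this matches the error of randomized rounding up to a polylogarithmic factor.

## 4. Undirected Multicommodity Flow

We now allow only two terminals per net. The many terminals that held a tree in place in section 3 are no longer available, and the graph itself must hold the paths in place. The construction has three phases:

(1) Building a switch whose canonical paths stay shortest under perturbation.
(2) Selecting canonical paths.
(3) Assembling the instance.

*Building a switch.* Fix an integer $k_0$. A *switch* with parameters $(k,S,T)$, where $k\ge k_0$, is a simple graph with $k$ numbered inputs, $k$ numbered outputs, and a list $\Pi$ of *canonical paths* from inputs to outputs. Its edges are divided into $S$ layers of $k$ edges each. The edges of $T$ of these layers are called *signal edges*.

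A function $\delta$ on the edges is *admissible* if it vanishes off the signal edges and

$$|\delta(Q)|\le\sqrt t/3\tag{4.1}$$

for every subpath $Q$ of a canonical path, where $t$ is the number of signal edges of $Q$. We require three properties, in which $\pi$ is a uniformly random member of $\Pi$.

(S1) The path $\pi$ has $S$ edges, and its $i$th edge is uniformly distributed in layer $i$. Its input and its output are each uniformly distributed.

(S2) Two given distinct signal edges both lie on $\pi$ with probability at most $1/(kk_0)$.

(S3) For every admissible $\delta$, every canonical path is a shortest path between its ends under the lengths $1+\delta$.

By (S1) and (4.1), these lengths lie in $[2/3,4/3]$. A set of $k_0$ disjoint edges is a switch with parameters $(k_0,1,1)$.

We enlarge a switch using three known devices. Labels on a sphere go back to Behrend [6], and alternating coordinates to Hesse [12]. Joining copies of a graph by long paths, and doing so recursively, comes from the lower bounds for spanners of Abboud and Bodwin [1] and of Abboud, Bodwin and Pettie [2]. What we must add is stability under all the perturbations (4.1). The discrepancy of shortest paths under a fixed length function is studied in [7].

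Let $\Gamma$ be a switch with parameters $(k,S,T)$. Let $\varphi(1),\dots,\varphi(k)$ be distinct nonnegative vectors in $\mathbb Z^d$, all of squared norm $\rho\ge1$. Choose integers

$$M\ge2,\qquad\Lambda\ge\rho\,(S+\sqrt{MT}),\qquad N=5M\rho.\tag{4.2}$$

Let $Y=(\mathbb Z_N^d)^4$. For an integer $r$, let $\varphi_r(a)\in Y$ have $\varphi(a)$ in block $r\bmod4$ and zero in the other three blocks.

The graph $\Gamma'$ has a copy $\Gamma_{\tau,y}$ of $\Gamma$ for each *stage* $1\le\tau\le M$ and each *position* $y\in Y$. It also has a *hub* vertex $h_{\tau,y}$ for each $1\le\tau<M$ and $y\in Y$. These are joined by *spokes*, which are new paths of $\Lambda$ edges. For each $\tau<M$, each $y\in Y$ and each $1\le a\le k$:

* a spoke of *rank* $2\tau-1$ and *label* $a$ runs from output $a$ of $\Gamma_{\tau,y}$ to $h_{\tau,\,y+\varphi_{2\tau-1}(a)}$;
* a spoke of rank $2\tau$ and label $a$ runs from $h_{\tau,y}$ to input $a$ of $\Gamma_{\tau+1,\,y+\varphi_{2\tau}(a)}$.

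The stated direction of a spoke is called *forward*. The inputs of $\Gamma'$ are those of stage 1, and its outputs are those of stage $M$. Its signal edges are those of the copies.

There is one canonical path for each $(y,\pi_1,\pi_2)\in Y\times\Pi\times\Pi$. Write $\pi_\tau$ for $\pi_1$ or $\pi_2$ according to the parity of $\tau$. The path starts in $\Gamma_{1,y}$ and follows $\pi_\tau$ in stage $\tau$. Between stages it takes the spokes labelled by the output of $\pi_\tau$ and the input of $\pi_{\tau+1}$. Its label at rank $r$ therefore depends only on $r\bmod4$.

**Lemma 4.1.** *The graph $\Gamma'$ is a switch with parameters*

$$k'=k|Y|,\qquad S'=MS+(2M-2)\Lambda,\qquad T'=MT.$$

**Proof.** For each $\tau$, the position of a random canonical path in stage $\tau$ is uniform and independent of $(\pi_1,\pi_2)$. This gives (S1).

For (S2), let the two edges lie in $\Gamma_{\tau,y}$ and $\Gamma_{\tau',y'}$. If $\tau=\tau'$, the bound follows from (S2) for $\Gamma$. Let $\tau<\tau'$. The first edge is used with probability $1/k'$, and conditionally on this, $\pi_{\tau+1}$ is still uniform. If $\tau'-\tau$ is odd, using the second edge requires $\pi_{\tau+1}$ to contain a specified edge. If $\tau'-\tau=2i$, it requires block $2\tau\bmod4$ of $y'-y$ to equal $i\varphi(a)$, where $a$ is the input of $\pi_{\tau+1}$. The entries of $i\varphi(a)$ are less than $N$, so this specifies $a$. In either case the conditional probability is at most $1/k\le1/k_0$.

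For (S3), let $\delta$ be admissible on $\Gamma'$. Every canonical path of a copy extends to one of $\Gamma'$, so $\delta$ is admissible on each copy. Fix a canonical path $\pi'=(y,\pi_1,\pi_2)$. Its length is at most

$$(2M-2)\Lambda+MS+\sqrt{MT}/3.\tag{4.3}$$

Let $Z$ be any path with the same ends. It consists of *visits* to copies of $\Gamma$, separated by pairs of spokes. At each rank it traverses one more spoke forward than backward. If it traverses $b$ spokes backward in all, then it has $2M-2+2b$ spokes and $M+b$ visits. If $b\ge M$, its spokes alone are longer than (4.3). So assume $b<M$.

Fix a class of ranks modulo 4, and let $v$ be the label vector of $\pi'$ on this class. Add the label vectors of the spokes of $Z$ in this class, with a minus sign for backward spokes. The result is congruent modulo $N$ to the corresponding sum for $\pi'$. The two sums differ by less than $5M\rho$ in each coordinate, so they are equal. Taking inner products with $v$ gives

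$$\sum_{\text{forward}}\big(\rho-\langle\varphi(a),v\rangle\big)=\sum_{\text{backward}}\big(\rho-\langle\varphi(a),v\rangle\big).\tag{4.4}$$

Each term is an integer between $0$ and $\rho$, and is zero only if $\varphi(a)=v$.

Call a spoke of $Z$ *regular* if it is forward and has the same label as the spoke of $\pi'$ of that rank. Summing (4.4) over the four classes shows that at most $I=(\rho+1)b$ spokes are irregular. If $b=0$, then $Z$ uses exactly the spokes of $\pi'$, and (S3) for $\Gamma$ shows that it is no shorter.

Let $b\ge1$. Call a visit *good* if the spokes adjoining it on $Z$ are regular. Each spoke adjoins one visit. Hence at least $M-I$ visits are good, and they form at most $I+1$ runs of consecutive visits.

A good visit in stage $\tau$ joins the two ends of $\pi_\tau$ in its copy. By (S3) for $\Gamma$, it is at least as long as that copy of $\pi_\tau$. Within a run, these copies lie consecutively on one canonical path of $\Gamma'$. By (4.1), the visits in a run of $j$ visits have total length at least $jS-\sqrt{MT}/3$. Comparing with (4.3), the length of $Z$ minus that of $\pi'$ is at least

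$$2b\Lambda-IS-(I+2)\sqrt{MT}/3\ \ge\ 2b\Lambda-I(S+\sqrt{MT})\ \ge\ 0.\qquad∎$$

Condition (4.2) involves only the square root of $M$. We can therefore square the number of signal edges on a path while increasing $S/T$ by a factor of only $O(\rho)$.

**Lemma 4.2.** *Fix $h\ge1$. For every sufficiently large integer $F$ one can construct, in time polynomial in $F$, a switch with*

$$T=k_0=F^{2^h},\qquad S\le5^hF^{h+1}T,\tag{4.5}$$

*together with its list of canonical paths.*

**Proof.** Begin with $k_0$ disjoint edges and apply Lemma 4.1 $h$ times, always with $\rho\le F$. In the first step take $M=F^2$ and $\Lambda=2F^2$. This gives $T=F^2$ and $S/T\le5F^2$. In each later step take $M=T$ and $\Lambda=2FS$, in terms of the current parameters. Then (4.2) holds because $T\le S$. The step squares $T$ and multiplies $S/T$ by at most $5F$.

It remains to find the labels. Suppose that currently $k\le F^\alpha$, where the integer $\alpha$ depends only on $h$. Put $d=2\alpha+4$. At least $(F/d)^{d/2}$ nonnegative integer vectors have squared norm at most $F$. For large $F$, at least $F^\alpha$ of them have the same norm, and they can be found by enumeration. The new values $k|Y|$ and $|Y||\Pi|^2$ of $k$ and $|\Pi|$ are again bounded by powers of $F$ depending only on $h$. ∎

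*Selecting paths.* Fix $0<\varepsilon<1/2$, and choose $h$ with $(h+4)2^{-h}\le\varepsilon/2$. Implied constants below may depend on $h$. Given a large integer $C$, put $F=\lfloor C^{1/(2^h+1)}\rfloor$ and let $\Gamma$ be the switch of Lemma 4.2. Then

$$FT\le C\le2FT.\tag{4.6}$$

Let $\mathcal A$ list the incidence vectors of the canonical paths on the signal edges. By (S1) and (S2),

$$\mathbf E\langle a,a'\rangle^2=\sum_{e,e'}\Pr[e,e'\in\pi]^2\le\frac Tk+\frac{T(T-1)}{kk_0}\le\frac{2T}k.$$

Let $\mathcal U$ consist of the nonzero incidence vectors, on the signal edges, of subpaths of canonical paths, normalized and taken with both signs. Then $\ell=O(\log F)$. If $\delta$ is as in Lemma 2.1(b), then $\delta/3$ is admissible.

Draw the sample of Lemma 2.1, and call the paths indexed by $J$ *selected*. By (S1) and Chernoff's bound, with probability $1-o(1)$,

$$\text{each edge, input and output lies on at most }T\text{ sampled paths.}\tag{4.7}$$

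If (4.7) fails, we output a single edge with one commodity. Otherwise we continue.

*Assembling the instance.* One construction will serve for both the gap and the hardness result. A *quota graph* is a bipartite multigraph with nonnegative numbers $q_{v,c}\in\frac12\mathbb Z$, for each vertex $v$ and colour $c\in\{1,2,3\}$, such that $\sum_cq_{v,c}=\deg v$. A *solution* colours the edges so that exactly $q_{v,c}$ edges at $v$ have colour $c$. A *fractional solution* may divide each edge among the colours.

Let a quota graph with at most $n$ vertices and at most $n$ edges be given, where $n\le F$.

For $1\le i\le k$ and each colour $c$, take a left copy $L_{i,c}$ and a right copy $R_{i,c}$ of $\Gamma$. Add vertices $s_{i,a}$ and $t_{i,a}$ for $1\le i,a\le k$. Add the following *links*, each a new path of $3S$ edges, for all values of the indices:

* from $s_{i,a}$ to input $a$ of $L_{i,c}$;
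* from output $j$ of $L_{i,c}$ to output $i$ of $R_{j,c}$;
* from input $a$ of $R_{j,c}$ to $t_{j,a}$.

The resulting simple graph has $m=33k^2S$ edges.

Divide the selected paths ending at output $j$ into $\beta_j$ bundles of $n$ paths, discarding fewer than $n$. For each ordered pair $(i,j)$, make $\min(\beta_i,\beta_j)$ *replicas* of the quota graph. In the $r$th replica, assign distinct paths $\pi_u$ to the left vertices $u$ from the $r$th bundle at output $j$. Assign distinct paths $\pi_v$ to the right vertices $v$ from the $r$th bundle at output $i$.

For a left vertex $u$, let $P_{u,c}$ be the copy of $\pi_u$ in $L_{i,c}$, together with the links at both its ends. For a right vertex $v$, let $P_{v,c}$ be the copy of $\pi_v$ in $R_{j,c}$, together with the link at its input. In each of the $6k$ switches, a selected path is assigned to at most one vertex of one replica.

Each edge $uv$ of the replica becomes a commodity from $s_{i,a}$ to $t_{j,a'}$, where $a$ and $a'$ are the inputs of $\pi_u$ and $\pi_v$. It has three *standard routes* $P_{u,c}\cup P_{v,c}$, each of $11S$ edges. Define nominal loads by summing over all vertices of all replicas:

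$$\lambda(e)=\sum_{(v,c):\ e\in P_{v,c}}q_{v,c}.\tag{4.8}$$

By (4.6) and (4.7), $\lambda(e)\le nT\le C$. Pad the instance to $C$.

**Lemma 4.3.** *The construction takes time polynomial in $C$.*

(a) *If the quota graph has a solution, the instance always has an integral routing of congestion at most $C$. The same holds for fractional solutions and fractional routings.*

(b) *If the quota graph has no solution and $C$ is large, then with probability at least $2/3$ every integral routing has congestion greater than $C+C^{1/2-\varepsilon}$.*

**Proof.** The running time follows from Lemmas 2.1 and 4.2. For (a), use the solution in every replica and take the corresponding standard routes. Their loads are exactly (4.8).

For (b), assume (4.7) and the conclusions of Lemma 2.1. These hold together with probability $1-o(1)$. We have $\beta_j\le T/n$, and $\sum_j\beta_j\ge|J|/n-k=\Omega(kT/(n\ell))$. The number of replicas is therefore

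$$\sum_{i,j}\min(\beta_i,\beta_j)\ \ge\ \frac nT\Big(\sum_j\beta_j\Big)^2=\Omega\Big(\frac{k^2T}{n\ell^2}\Big).\tag{4.9}$$

Fix an integral routing. A path from $s_{i,a}$ to $t_{j,a'}$ uses at least three links. If it uses exactly three, they are the links of a standard route, and we give the commodity the colour of that route. Otherwise we give it colour 1.

Let $\delta$ be any function that is admissible on each switch and zero on the links, and put $w=1+\delta$. All lengths lie in $[2/3,4/3]$, so $w$ is taut. The path of each original commodity is at least as long as the standard route of its colour. For a path with three links this follows from (S3). A path with more links has length at least $12S$, whereas a standard route has length at most $11S+2\sqrt T/3$.

Let $q_{v,c}+z_{v,c}$ be the number of edges of colour $c$ at $v$. The numbers $z_{v,c}$ do not depend on $\delta$. We have $\sum_cz_{v,c}=0$, and the number of edges of $P_{v,c}$ does not depend on $c$. Hence the original commodities have total length at least

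$$\sum_{v,c}(q_{v,c}+z_{v,c})\,w(P_{v,c})=\sum_e\lambda(e)w(e)+\sum_{v,c}z_{v,c}\,\delta(P_{v,c}).\tag{4.10}$$

We now choose $\delta$. On each switch, the numbers $z_{v,c}/n$ form a vector in $[-1,1]^J$, with zeros at the unassigned paths. Apply Lemma 2.1(b) to this vector and divide the resulting perturbation by three. The last sum in (4.10) is then at least

$$\Delta=\frac{\sqrt T}{900\,\ell n}\sum_{v,c}z_{v,c}^2.$$

Since the quota graph has no solution, every replica has some $|z_{v,c}|\ge1/2$. Using (4.9), then $w(E)\le44k^2S$, and then (4.5) and (4.6), we find

$$\frac{\Delta}{w(E)}=\Omega\Big(\frac{T^{3/2}}{n^2\ell^3S}\Big)=\Omega\Big(\frac{\sqrt C}{F^{h+7/2}\log^3F}\Big).\tag{4.11}$$

For large $C$ this exceeds $\sqrt C/F^{h+4}\ge C^{1/2-\varepsilon/2}>C^{1/2-\varepsilon}+1$. Lemma 1.1 completes the proof. ∎

**Theorem 4.4.** *For every $0<\varepsilon<1/2$ there is a constant $A$ with the following property. For every sufficiently large integer $C$ there is an undirected instance, with at most $C^A$ edges and commodities, that has a fractional routing of congestion at most $C$, while every integral routing has congestion greater than*

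$$C+C^{1/2-\varepsilon}.\tag{4.12}$$

**Proof.** Take a single edge with quotas $(\frac12,\frac12,0)$ at both ends. It has a fractional solution but no solution. Apply Lemma 4.3. ∎

**Remark.** The graphs can be given maximum degree four, here and in Theorem 5.1. Only hubs have larger degree. Replace a hub of degree $d$ by a $d\times d$ grid. Attach its $i$th edge, and the padding commodities of that edge, to the top of column $i$. A path passing between edges $i<j$ can use column $i$, row $i$ and column $j$, so congestion $C$ is preserved. The lower bound follows by contracting the grids.

## 5. Comparison with the Integral Optimum

Theorem 4.4 limits every guarantee stated in terms of the fractional optimum. We now turn to algorithms that are compared with the integral optimum. For the discrepancy of set systems, a hardness result of this kind was proved by Charikar, Newman and Nikolov [8]. Our reduction needs no gap in the problem it starts from, because one violated quota in each replica is enough.

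Even, Itai and Shamir [10] showed that the following *restricted timetable problem* is NP-complete. There are teachers, classes and three hours. Each teacher is available during two or three specified hours, and must meet exactly that many specified classes, for one hour each. Classes are always available. The question is whether the meetings can be scheduled with no teacher or class attending two at once.

**Theorem 5.1.** *For every $0<\varepsilon<1/2$ there are a constant $A$ and a randomized polynomial-time reduction from satisfiability that produces an integer $C$ and an undirected instance with at most $C^A$ edges and commodities, such that:*

(a) *if the formula is satisfiable, there is always an integral routing of congestion at most $C$;*

(b) *if it is not, then with probability at least $2/3$ every integral routing has congestion greater than $C+C^{1/2-\varepsilon}$.*

*Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds on every instance, with probability at least $2/3$, an integral routing of congestion at most*

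$$\mathrm{OPT}+\mathrm{OPT}^{1/2-\varepsilon}.\tag{5.1}$$

**Proof.** Reduce the formula to a restricted timetable problem. Form the bipartite graph of required meetings, and regard the hours as colours. Give a teacher quota one at each available hour and zero otherwise. Give each class the quotas $(1,1,1)$.

Add one extra teacher, joined to each class $v$ by $3-\deg v$ parallel edges. Its quota at hour $c$ is the number of classes minus the number of original teachers available at $c$. If any of these multiplicities or quotas is negative, there is no timetable, and we use the quota graph of Theorem 4.4 instead.

A timetable extends to a solution by giving the free hours of each class to the extra teacher. Conversely, a solution restricts to a timetable.

Let $n$ bound the numbers of vertices and edges, increased if necessary to exceed a suitable constant. Apply Lemma 4.3 with $C=n^{2^h+1}$. This proves (a) and (b). The expression (5.1) is increasing in $\mathrm{OPT}$, so an algorithm achieving it distinguishes the two cases. ∎

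Taking $\varepsilon=1/4$ shows that, under the same assumption, an additive error of $m^\gamma$ is unattainable for some absolute constant $\gamma>0$.

The other flow problem in [16] fixes the capacities and asks for as much flow as possible. It is treated there by *scaling*, which gives up a fraction $O(\sqrt{\log m/C})$ of the flow when the capacities are $C$. When commodities carry profits, this exponent is also optimal.

**Theorem 5.2.** *Let the profit of a commodity be the number of edges on a shortest path between its terminals. In the instances constructed for Theorem* 4.4, *and with probability at least $2/3$ in case* (b) *of Theorem* 5.1, *every set of commodities that can be routed integrally with congestion at most $C$ misses at least a fraction $\frac12C^{-1/2-\varepsilon}$ of the total profit.*

**Proof.** The standard routes and (4.8) show that the total profit is at most $Cm$. Suppose that the omitted commodities have profit $x$. Complete the routing by giving them paths with the fewest edges. For the lengths $w$ found in the proof of Lemma 4.3, the completed routing has length at least $(C+C^{1/2-\varepsilon})w(E)$, by Lemma 1.1. Its length is also at most $Cw(E)+4x/3$. Since $w(E)\ge2m/3$, we obtain $x\ge\frac12C^{1/2-\varepsilon}m$. ∎

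## 6. Conclusions

For undirected multicommodity flow, the exponent $1/2$ in the additive error of randomized rounding is optimal. Section 4 shows this unconditionally against the fractional optimum. Section 5 shows it against the integral optimum, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For gate-arrays, section 3 shows that the freedom to use any Steiner tree does not remove the square root.

The results have limits. The exponent $A$ grows rapidly as $\varepsilon$ decreases, so we have not determined the largest gap as a function of the number of edges. The lattice instances use large nets and place many terminals at one node, so they give no bound for nets of bounded size. All our gaps are small compared with the congestion itself, and do not improve the known lower bound on the multiplicative approximation ratio.

Two steps of the argument might be sharpened. The loss of $C^\varepsilon$ in Theorem 4.4 comes mainly from the spokes, which add length but carry no signal. A switch of polynomial size with $k_0=T$ and polylogarithmic $S/T$ would reduce this loss to a polylogarithmic factor. Randomness enters the reduction only through the selection of paths. A deterministic selection satisfying Lemma 2.1 and (4.7) would give Theorem 5.1 under the assumption $\mathrm P\ne\mathrm{NP}$.
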